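# Weight Averaging Makes Post-Training Quantization Nearly Rate-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models are usually trained without regard to the low-precision format in which they will be served. Averaging checkpoints is known to help post-training quantization (PTQ). However, the existing analysis uses a quadratic proxy and a postulated noise model, and it compares averaging with neither learning-rate decay nor quantization-aware training (QAT). We make both comparisons.

For plain stochastic gradient descent (SGD) on any Lipschitz, weakly convex loss, we prove that the averaged model has an unbiased quantizer within $2\log_2\kappa+O(1)$ bits per weight of the best nearby quantized model, however that model is obtained, up to an explicit lag term. Here $\kappa$ is the ratio of the second moment of the stochastic gradient to its entropy power. GPTQ with a smoothed Hessian needs only $\frac12\log_2\log(PM)$ further bits, for $P$ parameters and a window of $M$ steps. No smoothness, stationarity, mixing or Gaussian noise is assumed.

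In contrast, there is a convex loss with $\kappa\le2$ on which every iterate of every learning-rate schedule of polynomial length costs $\frac12\log_2(P/\log P)-O(1)$ extra bits under every unbiased quantizer. We also show that both logarithmic terms in the upper bound are necessary.

## 1 Introduction

A low-precision model can be obtained in two ways. QAT optimizes the quantized weights directly and may move them wherever the loss is low. PTQ rounds a finished checkpoint, so its quality depends on where training happened to leave that checkpoint. This dependence is strong in practice. Quantization error rises sharply during learning-rate (LR) decay, while averaged checkpoints from a constant-LR run can match or surpass decayed ones after quantization (Catalan-Tatjer et al., 2026).

Given the last $M$ iterates of a run, an averaging kernel $w$ produces
$$
\theta^w=\sum_{d=0}^{M-1}w_d\,\theta_{T-d},\qquad w_d\ge0,\quad\sum_dw_d=1. \tag{1}
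$$
Wang et al. (2026) describe a kernel by its temporal lag $m(w)=\sum_d d\,w_d$ and its spatial noise $R(w)=\sum_dw_d^2$. They derive the Pareto-optimal family, called LNWA, and locate a precision at which the preferred kernel changes. Their model has a fixed quadratic error and uncorrelated isotropic fluctuations, and it compares kernels only with one another. Two basic questions remain open. Could a better LR schedule do what averaging does? And how much is lost by averaging and rounding, instead of training for the low-precision format?

We answer both questions in bits per weight. We charge a quantized model its loss plus a price for each bit. A counting argument gives a number $F$ that no method can beat, including QAT with an arbitrary vector codebook. We also associate with each checkpoint $\theta$ a number $\Phi(\theta)$, which measures the volume of the low-loss region that is symmetric about $\theta$. The excess cost of PTQ then splits as
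$$
\text{cost}-F=\underbrace{\Phi(\theta)-F}_{\text{checkpoint cost}}+\underbrace{\text{cost}-\Phi(\theta)}_{\text{rounding cost}}. \tag{2}
$$
The rounding cost can be made small for every $\theta$. The checkpoint cost can be large, because in high dimension an SGD iterate may always lie at the edge of the low-loss region. We show that the iterates nevertheless spread over nearly the full volume of this region, on a per-parameter scale. This forces their average to lie deep inside it.

Our contributions are the following.

1. We prove that averaging followed by unbiased rounding competes with every quantization scheme, with an overhead that has no explicit dependence on the dimension (Theorem 4.1). The result covers nonconvex and nonsmooth losses, finite runs, state-dependent anisotropic noise, and the whole LNWA frontier. Its main ingredient is a new entropy bound for SGD (Lemma A.7).

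2. We derive a lag–noise trade-off from the SGD recursion itself (Corollary 4.2). For convex losses, the number of steps in the standard SGD guarantee for a target loss already gives a near-optimal bit-width for that loss (Corollary 4.3).

3. We prove that no LR schedule can replace averaging, even with adaptive step sizes and the best checkpoint chosen in hindsight (Theorem 4.4). We also show that neither logarithmic term of the upper bound can be removed (Proposition 4.5).

## 2 Related Work

**Learning-rate decay.** Kumar et al. (2025) reported that PTQ degradation grows with the amount of pretraining. Catalan-Tatjer et al. (2026) traced much of this effect to LR decay and proposed averaging as a remedy. These studies are empirical. We know of no earlier lower bound on quantization cost that covers all schedules.

**Post-training quantization.** GPTQ (Frantar et al., 2023) and QuIP (Chee et al., 2023) compensate rounding errors in a quadratic metric. WaterSIC (Lifar et al., 2026) chooses a step for each coordinate from the Cholesky factor of that metric. For Gaussian weights at high rate, it is within $0.255$ bit of the rate–distortion limit. We use the same rounding rule. That guarantee concerns reconstructing given weights under a quadratic error, whereas ours concerns the training loss and lets the competitor choose different weights. Li et al. (2026) analyze how QAT returns to a low-loss basin that PTQ has left.

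**Weight averaging.** Polyak and Juditsky (1992) established the statistical efficiency of averaging. Izmailov et al. (2018) proposed that SGD iterates lie at the periphery of a low-loss region and that their average lies near its center. He et al. (2019) studied this effect in asymmetric valleys, and Nitanda et al. (2023) related averaged SGD to a smoothed objective. Our results give a quantitative form of this picture.

**Entropy and convex geometry.** Pricing the description length of weights goes back to Hinton and van Camp (1993), and $F$ is a form of the local entropy of Chaudhari et al. (2017). Milman and Pajor (2000) proved that a convex body has a large subset symmetric about its centroid. Huang et al. (2022) studied such subsets through the midpoint of two independent samples, an idea that Lemma A.8 adapts. Durmus et al. (2019) bound the entropy of time-averaged laws for Langevin algorithms with isotropic Gaussian noise. Lemma A.7 treats general noise, and its convex test function is inspired by occupation estimates for diffusions (Krylov, 1980).

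## 3 Preliminaries

**Notation.** Parameters lie in $\mathbb R^P$ with $P\ge3$. We write $\|\cdot\|$ for the Euclidean norm, $|\mathcal B|$ for volume, $\|\cdot\|_{\mathcal B}$ for the gauge of a convex body, and $h$ for differential entropy. The vector $\xi$ is standard Gaussian. The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural and rates are in nats; dividing by $\log2$ gives bits.

We study the recursion $\theta_{k+1}=\theta_k-\eta g_k$ for $k\ge0$. Let $\mathcal F_k$ be the history before $g_k$ is drawn.

**Assumption 3.1 (Loss).** The loss $L$ is $G$-Lipschitz, and $L+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.

**Assumption 3.2 (Gradient Noise).** For every $k$, the conditional law of $g_k$ given $\mathcal F_k$ has mean $\bar g_k\in\partial L(\theta_k)$ and satisfies $\mathbb E[\|g_k\|^2\mid\mathcal F_k]\le G^2$. It has a density with entropy at least
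$$
\frac P2\log\frac{2\pi eG^2}{\kappa P}.
$$

Necessarily $\kappa\ge1$. For Gaussian noise with covariance $\Sigma_k$, the condition reads $P(\det\Sigma_k)^{1/P}\ge G^2/\kappa$. When noise dominates the gradient, $\kappa$ thus compares the arithmetic and geometric means of the noise spectrum.

A kernel is *admissible* if $w_d\le2/M$ for all $d$. Uniform and linearly weighted averaging are admissible. So is every LNWA kernel, with $M$ its support size, because its coefficients are nonnegative and affine in $d$.

Let $x=\theta_{T-M+1}$ be the oldest retained iterate, and define
$$
\varepsilon=\eta G^2,\qquad \beta=\frac P\varepsilon,\qquad \tau=\eta M,\qquad U(y)=L(y)+\frac{\|y-x\|^2}{2\tau}. \tag{3}
$$
We require $\rho\tau\le\frac12$, which is no restriction for convex losses. Then $U$ is $\frac1{2\tau}$-strongly convex. Let $p$ be its minimizer and put $\ell=\|x-p\|^2/\tau$. The *lag* $\ell$ measures the progress of a noise-free proximal step across the window. The quantity $\varepsilon$ is the price of one nat per weight, so a smaller LR corresponds to a higher precision.

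**Definition 3.1 (Quantization Scheme).** A *codebook* $\mathcal C$ is the periodic extension of a finite nonempty subset of a box $\prod_i[0,a_i)$. Its *rate* is
$$
b=\tfrac1P\log(\text{number of codewords per unit volume}).
$$
A *scheme* chooses a codebook, then draws an offset $o$ uniformly from the box, and then outputs any point $Q\in\mathcal C+o$. Its choices may depend on the loss, the run and further randomness, subject to $\mathbb E|b|<\infty$ and $\mathbb E\|Q\|^2<\infty$. The scheme is *unbiased at* $\theta$ if its output has mean $\theta$ given the run.

A scalar grid with step $\Delta$ has rate $\log(1/\Delta)$, its usual bit-width at unit range. The random offset prevents a scheme from writing the solution into its codebook. General schemes model QAT with unlimited computation. Unbiased schemes model PTQ, which shapes the rounding error but does not retrain the model. Stochastic rounding and dithered GPTQ are unbiased.

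By Lemma A.1, every scheme satisfies
$$
\mathbb E[U(Q)+\varepsilon b]\ \ge\ F:=-\frac1\beta\log\int e^{-\beta U(y)}\,dy. \tag{4}
$$
We call $(\mathbb E[U(Q)+\varepsilon b]-F)/\varepsilon$ the *overhead* of the scheme.

**Definition 3.2 (GPTQ with a Smoothed Hessian).** Let $A$ be lower triangular with positive diagonal, and draw independent offsets $o_i$ uniformly from $[0,A_{ii})$. For $i=1,\dots,P$, set
$$
c_i=\theta_i+\sum_{j<i}A_{ij}u_j,\qquad Q_i=\text{the point of }A_{ii}\mathbb Z+o_i\text{ nearest to }c_i,\qquad u_i=\frac{Q_i-c_i}{A_{ii}}.
$$
Here subscripts denote coordinates. This is dithered GPTQ with Hessian $H=(\beta AA^\top)^{-1}$ and steps $A_{ii}$. Its rate is $b=-\frac1P\log\det A$. Unless stated otherwise, $A$ is the unique minimizer of the strongly convex function
$$
f(A)=\mathbb E\,U(\theta+A\xi)-\beta^{-1}\log\det A. \tag{5}
$$

The first-order condition of (5) is $H=\mathbb E\nabla^2L(\theta+A\xi)+\tau^{-1}I$, as in Gaussian variational inference (Opper and Archambeau, 2009). Thus $H$ is the damped Hessian of the Gaussian-smoothed loss. The loss enters the rounding only through $H$.

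## 4 The Bit Cost of a Checkpoint

We first explain why averaging lowers the checkpoint cost (Section 4.1). We then derive the lag–noise trade-off (Section 4.2) and compare averaging with LR schedules (Section 4.3). Table 1 summarizes the results.

| Checkpoint | Best unbiased scheme | GPTQ |
|---|---|---|
| Average, on every loss | $\le2\log\kappa+C$ | $\le2\log\kappa+\frac12\log\log(PM)+C$ |
| Average, worst case | $\ge\frac12\log\kappa-C$ | $\ge\frac12\log\log P-C$ |
| Best of $n\ge2$ iterates of any schedule, worst case | $\ge\frac12\log(P/\log n)-C$ | $\ge\frac12\log(P/\log n)-C$ |

*Table 1: Overhead per weight when the lag satisfies $\ell\le\varepsilon$.*

### 4.1 Averaging and near-optimal quantization

The quantity in (2) is
$$
\Phi(\theta)=-\frac1\beta\log\int\exp\Big(-\beta\,\frac{U(\theta+z)+U(\theta-z)}2\Big)dz. \tag{6}
$$
Lemmas A.4 and A.5 show that unbiased rounding of $\theta$ nearly attains the cost $\Phi(\theta)$. For a quadratic loss, $\Phi(\theta)-F=U(\theta)-U(p)$, so a checkpoint matters only through its own value of $U$. The effect studied here is therefore invisible to a fixed quadratic proxy.

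For two random points $X,X'$, Lemma A.8 gives
$$
\mathbb E\,\Phi\Big(\frac{X+X'}2\Big)\le\mathbb EU(X)+\mathbb EU(X')-\frac{h(X,X')}\beta-F+\varepsilon\log2. \tag{7}
$$
If $X$ and $X'$ were independent with density proportional to $e^{-\beta U}$, the right side would equal $F+\varepsilon\log2$. Their midpoint would have a checkpoint cost of at most one bit per weight.

SGD iterates are dependent and do not have this density. However, (7) needs only low loss and high joint entropy. Lemmas A.6 and A.7 supply both at random times in the window. Since $\Phi$ is convex, the bound passes from midpoints to every admissible kernel.

**Theorem 4.1 (Near-Optimality of Weight Averaging).** *Let Assumptions 3.1 and 3.2 hold, let $\rho\tau\le\frac12$, and let $w$ be admissible. Condition on $\mathcal F_{T-M+1}$.*

***(i) Unbiased rounding:*** *there is a scheme, unbiased at $\theta^w$, with*
$$
\mathbb E[U(Q)+\varepsilon b]\le F+\varepsilon\,(2\log\kappa+C)+C\ell.
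$$

***(ii) GPTQ:*** *Definition 3.2 applied to $\theta^w$ gives*
$$
\mathbb E[U(Q)+\varepsilon b]\le F+\varepsilon\Big(2\log\kappa+\frac12\log\log(PM)+C\Big)+C\ell.
$$

*In both cases $\mathbb EU(Q)\le U(p)+C(\varepsilon+\ell)$.*

By (4), Theorem 4.1 compares an ordinary training run, which never sees a quantizer, with every QAT method. It also holds for sparse checkpoints. One may divide the window into an even number of equal blocks, save one uniformly random iterate from each block independently, and average these. In particular, two checkpoints suffice.

### 4.2 The lag–noise trade-off

A longer window weakens the quadratic term in (3), so the competitor may move farther. It also includes older weights. Write $\Gamma=2\log\kappa+C$ for scheme (i), and add $\frac12\log\log(PM)$ to $\Gamma$ for GPTQ.

**Corollary 4.2 (Lag–Noise Bound).** *Under the conditions of Theorem 4.1, let $D_0=L(\theta_0)-\inf L<\infty$. Start the window at a time drawn uniformly from $\{0,\dots,N-1\}$. Then, for every scheme with output $Q^\star$ and rate $b^\star$,*
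$$
\mathbb E[L(Q)+\varepsilon b]\le\mathbb E[L(Q^\star)+\varepsilon b^\star]+\frac{R(w)}{2\eta}\,\mathbb E\|Q^\star-x\|^2+C\,\frac{m(w)+1}{N}\,D_0+\varepsilon\Gamma.
$$

The two coordinates of Wang et al. (2026) thus reappear without an assumption of uncorrelated checkpoints. Against a competitor that moves a distance $r$, both middle terms cost $O(1)$ bits when
$$
G^2r^2/\varepsilon^2\ \lesssim\ M\ \lesssim\ N\varepsilon/D_0 .
$$
This range narrows as the precision increases. The corollary determines how long to average. It does not rank admissible kernels of equal length, whose coordinates agree up to constant factors.

For convex losses, the comparison can be made at equal loss.

**Corollary 4.3 (Bit-Width at a Target Loss).** *Let Assumptions 3.1 and 3.2 hold with $\rho=0$, and let $L$ have a minimizer within distance $r>0$ of $\theta_0$. Given $\delta>0$, set $\varepsilon=c\delta$ and $\eta=\varepsilon/G^2$. Average the first $M=\lceil G^2r^2/\varepsilon^2\rceil$ iterates with an admissible kernel. Then*
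$$
\mathbb EL(Q)\le\min L+\delta,\qquad \mathbb Eb\le\mathbb Eb^\star+\Gamma
$$
*for every scheme with $\mathbb EL(Q^\star)\le\min L+\delta$ and $\mathbb E\|Q^\star-\theta_0\|^2\le r^2$.*

The step count has the same order as the standard guarantee for reaching excess loss $\delta$ in full precision.

### 4.3 No learning-rate schedule replaces averaging

Fix a price $\varepsilon>0$, put $r=P\varepsilon$, and consider
$$
L(y)=(\|y\|-r)_+,\qquad g_k=\bar g_k+\xi_k,\qquad\|\theta_0\|=r, \tag{8}
$$
with independent standard Gaussian $\xi_k$. The assumptions hold with $\rho=0$, $G^2=P+1$ and $\kappa=1+1/P$. Let $\mathcal B_r$ be the ball of radius $r$, and set $b_r=\log2-\frac1P\log|\mathcal B_r|$. By Lemma A.2, some scheme has zero loss and rate at most $b_r$.

Inside the ball, noise pushes the iterate outward. Outside it, any step large enough to move far inward adds even more noise. Every iterate therefore stays near the boundary or beyond it.

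**Theorem 4.4 (Separation from All Schedules).** *In (8), use arbitrary $\mathcal F_k$-measurable step sizes $\eta_k\ge0$. Let $n\ge1$ and $0<\delta\le\frac12$, and suppose that*
$$
a:=\frac{2\log((n+1)/\delta)}{P-2}<1 .
$$

***(i) Single iterates:*** *with probability at least $1-\delta$ over the run, for every $k\le n$ and every scheme unbiased at $\theta_k$,*
$$
\mathbb E[L(Q)+\varepsilon b\mid\text{run}]\ge\varepsilon\Big(b_r+\frac12\log\frac1a-3\Big).
$$

***(ii) Averages:*** *with the constant step $\eta=\varepsilon/(P+1)$, every admissible average of the first $M=P^2(P+1)$ iterates has an unbiased scheme with $\mathbb E[L(Q)+\varepsilon b]\le\varepsilon(b_r+C)$. For GPTQ, the bound is $\varepsilon(b_r+\frac12\log\log P+C)$.*

Part (i) includes constant steps, decay to zero, restarts and adaptive schedules. The gap between one checkpoint and an average grows without bound as $P\to\infty$, for every run of subexponential length.

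**Proposition 4.5 (Both Logarithms Are Necessary).** *Fix $\varepsilon>0$. There are convex instances with $\ell=0$ and the following properties.*

***(i)*** *For $P\ge16$, with $\kappa\le2$ and $M=P^3(P+1)$, GPTQ has overhead at least $\frac12\log\log P-C$ for every checkpoint and every matrix $A$.*

***(ii)*** *For $\kappa\ge2\pi e$ and $M\ge\kappa$, every scheme that is unbiased at a convex combination of iterates has overhead at least $\frac12\log\kappa-C$.*

For bounded $\kappa$ and polynomial windows, the worst-case overhead of averaging followed by GPTQ is therefore $\frac12\log\log P+O(1)$, apart from lag. Part (ii) shows that averaging needs gradient noise to achieve its guarantee.

## 5 Conclusion

We measured the quality of a checkpoint by the extra bits needed to round it without retraining. For an average of SGD iterates with small lag, this overhead is controlled by the logarithm of a single noise parameter, and GPTQ adds a doubly logarithmic term. For a single iterate, it can grow logarithmically with the number of parameters under every LR schedule. The difference arises because SGD spreads over the low-loss region, and averaging converts that spread into room for rounding error.

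## A Theoretical Proofs

### A.1 Setup

We use Gaussian concentration, the Gibbs inequality $h(Y)\le\mathbb E\varphi(Y)+\log\int e^{-\varphi}$, and the following results.

**(F1)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

**(F2)** (Brenier, 1991.) Let $X$ have a density and a finite second moment, and let $\mathcal D$ be a convex body. There is a convex $\psi:\mathbb R^P\to\mathbb R$, with all subgradients in $\mathcal D$, such that $\nabla\psi(X)$ is uniform on $\mathcal D$. Moreover, if $Z,Y$ are square integrable and $Y$ is the gradient of a convex function at $Z$, then this coupling maximizes $\mathbb E\langle Z,Y\rangle$ for the given marginals.

**(F3)** (Fathi, 2018, Theorem 1.1.) If $\mu$ is centered and $\gamma$ is the standard Gaussian measure, then $W_2(\mu,\nu)^2\le2\mathrm{KL}(\mu\|\gamma)+2\mathrm{KL}(\nu\|\gamma)$ for every $\nu$.

Take an optimally coupled pair $(Z,Y)$ with finite entropies and $\mathbb EZ=0$. Applying (F3) to $tZ$ and $Y$ and cancelling second moments gives
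$$
t\,\mathbb E\langle Z,Y\rangle\ge h(Z)+h(Y)+P\log(t/2\pi).
$$
Optimizing over $t>0$ yields
$$
h(Z)+h(Y)\le P\log\frac{2\pi e\,\mathbb E\langle Z,Y\rangle}P. \tag{9}
$$

**(F4)** (Bizeul, 2026, Theorem 1.4.) If the uniform law on a convex body $\mathcal B$ is centered with identity covariance, then $\mathbb E\|\xi\|_{\mathcal B}\le C\sqrt{\log P}$. This combines the estimate of Bizeul and Klartag (2025) with the work of Chen and Klartag (2026) and Letwin (2026). We need it only for GPTQ.

**(F5)** (Kashin, 1977; Vaaler, 1979.) There is $O\in\mathbb R^{2P\times P}$ with orthonormal columns and $\|Oy\|_1\ge c\sqrt P\|y\|$ for all $y$. For any such matrix, $|\{y:\|Oy\|_\infty\le r\}|\ge(2r)^P$.

By (F1), $\Phi$ is convex. Expanding the quadratic part of $U$ in (6) shows that $\Phi(\theta)-\|\theta-x\|^2/(2\tau)$ is $G$-Lipschitz. Hence, for $\Psi\in\{U,\Phi\}$,
$$
\Psi(y')\le\Psi(y)+G\|y'-y\|+\frac{\|y'-x\|^2}{2\tau}. \tag{10}
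$$

### A.2 Codebooks and level sets

**Lemma A.1 (Counting Bound).** *Fix the run. For every scheme and every measurable $\varphi$ that is bounded below and has $0<\int e^{-\varphi}<\infty$,*
$$
\mathbb E[\varphi(Q)+Pb]\ge-\log\int e^{-\varphi}.
$$

*Proof.* Given the codebook,
$$
\mathbb Ee^{-\varphi(Q)}\le\mathbb E_o\sum_{y\in\mathcal C}e^{-\varphi(y+o)}=e^{Pb}\int e^{-\varphi}.
$$
Divide by $e^{Pb}$, average over the codebook, and apply Jensen's inequality. ∎

This is a form of the Shannon lower bound. Taking $\varphi=\beta U$ gives (4).

**Lemma A.2 (Covering).** *For every origin-symmetric convex body $\mathcal B$, there is a codebook with $\mathcal C+\mathcal B=\mathbb R^P$ and $b\le\log2-\frac1P\log|\mathcal B|$.*

*Proof.* Fix periods larger than the diameter of $\mathcal B$. Take a maximal codebook whose translates of $\mathcal B/2$ have disjoint interiors. Its density is at most $2^P/|\mathcal B|$. A point outside $\mathcal C+\mathcal B$ could be added together with its periodic copies, contradicting maximality. ∎

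**Lemma A.3 (Level Sets).** *Let $V:\mathbb R^P\to[0,\infty)$ be convex with $V(0)=0$, and let $\mathcal B=\{V\le\varepsilon\}$ be bounded. Then $e^{-P}|\mathcal B|\le\int e^{-\beta V}\le e^P|\mathcal B|$.*

*Proof.* For the lower bound, integrate over $\mathcal B$. For the upper bound, convexity gives $\beta V(y)\ge P(\|y\|_{\mathcal B}-1)$, and $\int e^{-P\|y\|_{\mathcal B}}dy=P!\,P^{-P}|\mathcal B|\le|\mathcal B|$. ∎

Define
$$
\mathcal D=\{U\le U(p)+\varepsilon\},\qquad V_\theta(z)=\frac{U(\theta+z)+U(\theta-z)}2-U(\theta),\qquad\mathcal B_\theta=\{V_\theta\le\varepsilon\}.
$$
Strong convexity and the Lipschitz bound give
$$
U(y)-U(p)\ge\frac{\|y-p\|^2}{4\tau},\qquad\frac{\|z\|^2}{4\tau}\le V_\theta(z)\le G\|z\|+\frac{\|z\|^2}{2\tau}. \tag{11}
$$
Thus $\mathcal D-p$ and $\mathcal B_\theta$ lie in the ball of radius $2\sqrt{\tau\varepsilon}$. Lemma A.3 gives
$$
U(p)-\beta^{-1}\log|\mathcal D|\le F+\varepsilon,\qquad U(\theta)-\beta^{-1}\log|\mathcal B_\theta|\le\Phi(\theta)+\varepsilon. \tag{12}
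$$

### A.3 The rounding cost

**Lemma A.4 (Unbiased Rounding).** *For each $\theta$, some scheme unbiased at $\theta$ has $\mathbb EU(Q)\le U(\theta)+\varepsilon$ and $\mathbb E[U(Q)+\varepsilon b]\le\Phi(\theta)+3\varepsilon$.*

*Proof.* Apply Lemma A.2 to $\mathcal B_\theta$. For each offset $o$, select $q(o)\in(\mathcal C+o)\cap(\theta+\mathcal B_\theta)$.

With probability $\frac12$, use $\mathcal C$ and output $q(o)$. Otherwise use $-\mathcal C$ with offset $2\theta-o$, which is uniform modulo the periods, and output $2\theta-q(o)$. The error $Q-\theta$ is symmetric and lies in $\mathcal B_\theta$. Hence
$$
\mathbb EU(Q)=U(\theta)+\mathbb EV_\theta(Q-\theta)\le U(\theta)+\varepsilon .
$$
The rate bound of Lemma A.2 and (12) complete the proof. ∎

**Lemma A.5 (GPTQ).** *The scheme of Definition 3.2 is unbiased at $\theta$. It satisfies $\mathbb EU(Q)\le U(\theta)+\varepsilon$ and*
$$
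\mathbb E[U(Q)+\varepsilon b]\le\Phi(\theta)+\varepsilon\big(\tfrac12\log\log(PM)+C\big).
$$

*Proof.* Given the earlier offsets, $u_i$ is uniform on $[-\frac12,\frac12]$. Thus $Q=\theta+Au$ with independent uniform coordinates $u_i$, and the scheme is unbiased.

Each $u_i$ is a conditional mean of a symmetric $\pm\sqrt{2/\pi}$ variable. That variable is in turn the conditional mean of a standard Gaussian given its sign. Jensen's inequality gives $\mathbb EU(Q)\le\mathbb EU(\theta+A\xi)$, so the cost is at most $f(A)=\min f$.

The function $\chi(t)=\mathbb EU(\theta+tA\xi)$ is convex, and $\chi(t)-\varepsilon\log t$ is minimized at $t=1$. Hence $\varepsilon\in\partial\chi(1)$, and $\chi(1)\le\chi(0)+\varepsilon$. This proves the first bound.

It remains to bound $\min f$. Let $A_0$ be the Cholesky factor of the covariance of the uniform law on $\mathcal B_\theta$. Since the Gaussian maximizes entropy at fixed covariance,
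$$
\log|\mathcal B_\theta|\le\log\det A_0+\tfrac P2\log(2\pi e).
$$
The symmetric body $A_0^{-1}\mathcal B_\theta$ has identity covariance. Its support function is therefore at least $1$ on unit vectors, so it contains the unit ball. It follows that $Z=\|A_0\xi\|_{\mathcal B_\theta}$ is a $1$-Lipschitz function of $\xi$.

Put $\lambda=\mathbb EZ+\sqrt{2\log M}+1$ and $s=Z/\lambda$. By (F4) and Gaussian concentration,
$$
\lambda\le C\sqrt{\log(PM)},\qquad\Pr(s>1)\le1/M,\qquad\mathbb Es^4\le C.
$$
Let $z=A_0\xi/\lambda$. If $s\le1$, then $V_\theta(z)\le\varepsilon$. If $s>1$, use $\|z\|\le2\sqrt{\tau\varepsilon}\,s$ and $G^2\tau=M\varepsilon$ in (11) to get $V_\theta(z)\le4\varepsilon\sqrt M s^2$. By Cauchy–Schwarz,
$$
\mathbb EV_\theta(z)\le\varepsilon+4\varepsilon\sqrt M\,(\mathbb Es^4)^{1/2}M^{-1/2}\le C\varepsilon .
$$
Therefore
$$
f(A_0/\lambda)\le U(\theta)-\beta^{-1}\log|\mathcal B_\theta|+\varepsilon(\log\lambda+C),
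$$
and (12) gives the claim. ∎

### A.4 The entropy of SGD

In this subsection and in the proof of Theorem 4.1, we relabel the window as $\theta_0=x,\dots,\theta_{M-1}$ and translate so that $p=0$. The analysis also uses the next two iterates, $\theta_M$ and $\theta_{M+1}$. For $0\le s\le M$, write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$ and
$$
W=U-U(0)\ge0,\qquad\Lambda_s=\varepsilon+\frac{\|x\|^2+\|\theta_s\|^2}\tau .
$$

**Lemma A.6 (Moment Bounds).** *For $0\le s\le M$, each of*
$$
\frac1\tau\max_{s\le k\le M+1}\mathbb E_s\|\theta_k\|^2,\qquad\frac1M\sum_{k=s}^M\mathbb E_sW(\theta_k),\qquad\frac1M\sum_{k=s}^M\mathbb E_s\max_{y\in\mathcal D}\langle\bar g_k,y\rangle
$$
*is at most $C\Lambda_s$.*

*Proof.* Since $\bar g_k+(\theta_k-x)/\tau\in\partial U(\theta_k)$, every $y$ satisfies
$$
\langle\bar g_k,\theta_k-y\rangle\ge W(\theta_k)-W(y)-\frac{\|\theta_k-x\|\,\|\theta_k-y\|}\tau. \tag{13}
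$$
Let $a_k=\mathbb E_s\|\theta_k\|^2$. Expand the SGD step. Then use (13) with $y=0$, together with $2\|\theta_k-x\|\|\theta_k\|\le3\|\theta_k\|^2+\|x\|^2$:
$$
a_{k+1}\le a_k-2\eta\,\mathbb E_s\langle\bar g_k,\theta_k\rangle+\eta\varepsilon\le\Big(1+\frac3M\Big)a_k-2\eta\,\mathbb E_sW(\theta_k)+\frac{\tau\Lambda_s}M. \tag{14}
$$
We have $a_s\le\tau\Lambda_s$ and $(1+3/M)^{M+1}\le e^6$. Dropping the term in $W$ and iterating gives the first bound. Summing (14) then gives the second.

Summing the first inequality of (14) gives $\frac1M\sum_{k=s}^M\mathbb E_s\langle\bar g_k,\theta_k\rangle\le C\Lambda_s$. For $y\in\mathcal D$, (13) gives
$$
\langle\bar g_k,y\rangle\le\langle\bar g_k,\theta_k\rangle+\varepsilon+\frac{\|\theta_k-x\|\,(\|\theta_k\|+2\sqrt{\tau\varepsilon})}\tau .
$$
The third bound follows from these two estimates and the first bound. ∎

Split each step into its drift and its noise:
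$$
z_k=\theta_k-\eta\bar g_k,\qquad\zeta_k=-\eta(g_k-\bar g_k),\qquad\tilde\theta_k=z_k+\zeta_k/2 .
$$
Then $\theta_{k+1}=z_k+\zeta_k$. The auxiliary point $\tilde\theta_k$ satisfies $\mathbb E_k\|\tilde\theta_k-\theta_k\|^2\le\eta^2G^2$.

**Lemma A.7 (SGD Fills the Level Set).** *Let $J\in\{s,\dots,M\}$ be independent of the run, with $\Pr(J=k)\le4/M$ for all $k$. Conditionally on $\mathcal F_s$,*
$$
h(\tilde\theta_J)\ge\log|\mathcal D|-P\log\frac{C\kappa\Lambda_s}\varepsilon .
$$

*Proof.* Condition on $\mathcal F_s$ throughout, and put $X=\tilde\theta_J$. This vector has a density and a finite second moment. Choose $\psi$ by (F2), so that $Y=\nabla\psi(X)$ is uniform on $\mathcal D$.

*Step 1: growth of $\psi$ along the run.* Define
$$
c_k=\mathbb E_k\langle\zeta_k,\nabla\psi(\tilde\theta_k)\rangle .
$$
Monotonicity of $\partial\psi$ and $\mathbb E_k\zeta_k=0$ give $c_k\ge0$. Convexity at $\tilde\theta_k$, then Jensen's inequality, then convexity at $\theta_k$ give
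$$
\mathbb E_k\psi(\theta_{k+1})\ge\mathbb E_k\psi(\tilde\theta_k)+\frac{c_k}2\ge\psi(z_k)+\frac{c_k}2\ge\psi(\theta_k)-\eta\max_{y\in\mathcal D}\langle\bar g_k,y\rangle+\frac{c_k}2 .
$$
Sum over $k=s,\dots,M$. The function $\psi$ is $2\sqrt{\tau\varepsilon}$-Lipschitz, so Lemma A.6 gives $\sum_k\mathbb E_sc_k\le C\tau\Lambda_s$. Since $c_k\ge0$,
$$
\mathbb E_sc_J\le\frac4M\sum_k\mathbb E_sc_k\le C\eta\Lambda_s. \tag{15}
$$

*Step 2: the conditional entropy of $Y$.* Let $\mathcal G$ be generated by $J$ and the history before $g_J$ is drawn. Given $\mathcal G$, the point $z_J$ is fixed and $\zeta_J$ is centered. Let $h_\zeta$ and $h_Y$ be the entropies of the conditional laws of $\zeta_J$ and $Y$. These are $\mathcal G$-measurable random variables. Assumption 3.2 gives
$$
P\log\frac{2\pi e\,\eta\varepsilon}{\kappa P}\le2h_\zeta\le P\log\frac{2\pi e\,\eta\varepsilon}P. \tag{16}
$$
Because $Y$ is a function of $X$, the data-processing inequality gives
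$$
\log|\mathcal D|-\mathbb E_sh_Y=I(Y;\mathcal G)\le I(X;\mathcal G)=h(X)-\mathbb E_sh_\zeta+P\log2. \tag{17}
$$
The right side is finite and $h_Y\le\log|\mathcal D|$, so $h_Y$ is almost surely finite.

Given $\mathcal G$, the vector $Y$ is the gradient at $\zeta_J$ of the convex function $\zeta\mapsto2\psi(z_J+\zeta/2)$. Hence (9) applies and gives $h_\zeta+h_Y\le P\log(2\pi e\,c_J/P)$. Subtracting the lower bound in (16) yields
$$
h_Y-h_\zeta\le P\log\frac{\kappa c_J}{\eta\varepsilon}.
$$
By Jensen's inequality and (15), $\mathbb E_s(h_Y-h_\zeta)\le P\log(C\kappa\Lambda_s/\varepsilon)$. Substituting this into (17) proves the lemma. ∎

### A.5 The checkpoint cost of an average

**Lemma A.8 (Midpoints).** *Inequality (7) holds whenever $(X,X')$ has finite second moments and finite joint entropy.*

*Proof.* Put $S=(X+X')/2$, $Z=(X-X')/2$ and $\bar U=\frac12\mathbb E[U(X)+U(X')]$. Apply the Gibbs inequality to the conditional law of $Z$ given $S$. This gives
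$$
\mathbb E\Phi(S)\le\bar U-\beta^{-1}h(Z\mid S).
$$
The linear change of variables gives $h(Z\mid S)=h(X,X')-P\log2-h(S)$. The Gibbs inequality and convexity of $U$ give $\beta^{-1}h(S)\le\mathbb EU(S)-F\le\bar U-F$. Combining the three relations proves (7). ∎

**Proof of Theorem 4.1.** Put $\Lambda=\varepsilon+\ell$, so that $\Lambda_0\le2\Lambda$. Regard the kernel as a law on the times $0,\dots,M-1$, and let $q$ be its quantile function. Draw $t$ and $t'$ uniformly from $(0,\frac12)$ and $(\frac12,1)$, independently of each other and of the run. Set
$$
J=q(t),\qquad J'=q(t'),\qquad j=q(\tfrac12).
$$
Then $J\le j\le J'$, and both indices have point probabilities at most $4/M$. The midpoint $S_0=(\theta_J+\theta_{J'})/2$ has conditional mean $\theta^w$ given the run.

Let $X=\tilde\theta_J$ and $X'=\tilde\theta_{J'+1}$. The vector $X$ is determined by $J$ and $\mathcal F_{j+1}$. Since $J$ is independent of the run and of $J'$,
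$$
h(X,X')\ge h(X)+h(X'\mid J,\mathcal F_{j+1})=h(X)+h(X'\mid\mathcal F_{j+1}).
$$
Apply Lemma A.7 with $s=0$ to the first term and with $s=j+1$ to the second. Lemma A.6 gives $\mathbb E\Lambda_{j+1}\le C\Lambda$, so Jensen's inequality yields
$$
h(X,X')\ge2\log|\mathcal D|-2P\log(C\kappa\Lambda/\varepsilon). \tag{18}
$$

The vectors $X-\theta_J$ and $X'-\theta_{J'}$ have second moments at most $4\eta^2G^2\le4\tau\varepsilon$. Hence (10) and Lemma A.6 give
$$
\mathbb EW(X)+\mathbb EW(X')\le C\Lambda,\qquad\mathbb E\Phi(S_0)\le\mathbb E\Phi\Big(\frac{X+X'}2\Big)+C\Lambda .
$$
Now use convexity of $\Phi$, followed by (7), (18) and (12):
$$
\begin{aligned}
\mathbb E\Phi(\theta^w)\le\mathbb E\Phi(S_0)&\le2\big(U(0)-\beta^{-1}\log|\mathcal D|\big)-F+2\varepsilon\log\frac{C\kappa\Lambda}\varepsilon+C\Lambda\\
&\le F+2\varepsilon\log\kappa+C\Lambda .
\end{aligned}
$$
The last step also uses $\varepsilon\log(\Lambda/\varepsilon)\le\Lambda$. Lemmas A.4 and A.5 now give (i) and (ii). They also give $\mathbb EU(Q)\le\mathbb EU(\theta^w)+\varepsilon$, which is at most $U(0)+C\Lambda$ by convexity and Lemma A.6.

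For sparse checkpoints, let $J$ and $J'$ be the saved times in independent, uniformly chosen blocks of the first and second half. They are independent and uniform on the two halves. Given the run and all saved times, $S_0$ has the sparse average as its mean. The same proof therefore applies with $j=M/2-1$. ∎

**Proof of Corollary 4.2.** We bound the lag as in Davis and Drusvyatskiy (2019). Let $L_\tau(x)=\min U$, and let $p_t,\ell_t$ correspond to $x=\theta_t$. Since $\bar g_t\in\partial U(x)$, (11) gives $\langle\bar g_t,\theta_t-p_t\rangle\ge\ell_t/4$. Hence
$$
\mathbb E_tL_\tau(\theta_{t+1})\le L(p_t)+\frac{\mathbb E_t\|\theta_{t+1}-p_t\|^2}{2\tau}\le L_\tau(\theta_t)-\frac{\ell_t}{4M}+\frac\varepsilon{2M}.
$$
Summing over $t<N$ and using $\inf L\le L_\tau\le L$ gives $\mathbb E\ell\le4MD_0/N+2\varepsilon$.

If the age $d$ is drawn from an admissible kernel, then $\Pr(d+1\le v)\le2v/M$ for all $v\ge0$. Thus $m(w)+1\ge M/4$. Also $1/\tau\le R(w)/\eta$, because $R(w)\ge1/M$. Insert these bounds into Theorem 4.1, bound $F$ by applying (4) to $Q^\star$, and use $L\le U$. ∎

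**Proof of Corollary 4.3.** Here $\tau\ge r^2/\varepsilon$, so $U(p)\le\min L+\varepsilon/2$ and therefore $\ell\le\varepsilon$. Theorem 4.1 gives $\mathbb EL(Q)\le\min L+C\varepsilon$, which is at most $\min L+\delta$ for small enough $c$.

Applying (4) to $Q^\star$ gives $F\le\min L+\delta+\varepsilon/2+\varepsilon\,\mathbb Eb^\star$. Insert this into Theorem 4.1, use $U(Q)\ge\min L$, and divide by $\varepsilon=c\delta$. ∎

### A.6 Lower bounds

**Proof of Theorem 4.4.**

*Step 1: no iterate goes deep.* Let $\phi(y)=(r/\|y\|)^{(P-2)/2}$. Its square is superharmonic on $\mathbb R^P$. The likelihood ratio of $\bar g_k+\xi$ with respect to $\xi$ has second moment $e^{\|\bar g_k\|^2}$. By Cauchy–Schwarz,
$$
\mathbb E_k\phi(\theta_{k+1})\le e^{\|\bar g_k\|^2/2}\big(\mathbb E_k\phi(\theta_k-\eta_k\xi)^2\big)^{1/2}\le e^{\|\bar g_k\|^2/2}\phi(\theta_k).
$$
In the open ball, $\bar g_k=0$. Elsewhere, $\|\bar g_k\|\le1$ and $\phi\le1$. In both cases $\mathbb E_k\phi(\theta_{k+1})\le\phi(\theta_k)+1$.

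Thus $\phi(\theta_k)+n-k$, for $k\le n$, is a nonnegative supermartingale that starts at $n+1$. With probability at least $1-\delta$ it never exceeds $(n+1)/\delta$. On that event,
$$
\|\theta_k\|\ge e^{-a}r\ge(1-a)r\qquad\text{for all }k\le n .
$$

*Step 2: such points are expensive.* Let $\|\theta\|\ge(1-a)r$, and let $Q$ be unbiased at $\theta$. Set
$$
v=(1-a)\frac\theta{\|\theta\|},\qquad\gamma=\frac P{ar},\qquad\varphi(y)=\gamma\,(\|y\|-\langle v,y\rangle).
$$
Since $a\ge1/P$, we have $\gamma\le\beta$. Unbiasedness and $\|y\|\le L(y)+r$ give
$$
\mathbb E\varphi(Q)\le\gamma\big(\mathbb EL(Q)+r-(1-a)^2r\big)\le\beta\,\mathbb EL(Q)+2P .
$$
The set $\{\|y\|-\langle v,y\rangle\le1\}$ is an ellipsoid. One semiaxis is $(1-\|v\|^2)^{-1}$, and the other $P-1$ are $(1-\|v\|^2)^{-1/2}$. Since $1-\|v\|^2\ge a$,
$$
\int e^{-\varphi}=P!\,\gamma^{-P}|\mathcal B_1|\,(1-\|v\|^2)^{-(P+1)/2}\le|\mathcal B_r|\,a^{(P-1)/2}.
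$$
Lemma A.1 now gives
$$
\mathbb E[L(Q)+\varepsilon b]\ge\varepsilon\Big(b_r-\log2+\frac{P-1}{2P}\log\frac1a-2\Big).
$$
Part (i) follows from $1/a\le P$ and $\log2+\frac{\log P}{2P}<1$.

*Step 3: the average.* In part (ii), $\tau=r^2/\varepsilon$. Also $\ell=0$, because $\theta_0$ minimizes $L$. The scheme from Lemma A.2 outputs a point of $\mathcal B_r$, where $U\le(2r)^2/(2\tau)=2\varepsilon$. By (4), $F\le\varepsilon(b_r+2)$. Theorem 4.1 gives both claims. ∎

**Proof of Proposition 4.5(i).** Take $O$ from (F5), put $r=P\varepsilon$, and let
$$
L(y)=(\|Oy\|_\infty-r)_+ .
$$
Use standard Gaussian gradient noise, $G^2=P+1$ and $x=\theta_0=0$. Then $\ell=0$ and $\tau=P^3\varepsilon$. On $\{L=0\}$ we have $\|y\|^2\le2Pr^2$, and so $U\le\varepsilon$. Lemma A.2, (F5) and (4) give $F\le\varepsilon(1-\log r)$.

Fix any $\theta$ and any $A$, and put $\alpha=(\det A)^{1/P}$. Since $L$ is even and convex and $u$ is symmetric, $\mathbb EL(\theta+Au)\ge\mathbb EL(Au)$. Let $A_i$ denote the columns of $A$. By (F5), Hadamard's inequality and the AM–GM inequality,
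$$
\sum_i\|OA_i\|_1\ge c\sqrt P\sum_i\|A_i\|\ge cP^{3/2}\alpha .
$$
Hence some row $v$ of $OA$ has $\|v\|_1\ge c\sqrt P\,\alpha$.

Split the coordinates into $k=\lfloor\log_{16}P\rfloor$ blocks, each of size at most $2P/k$. For a block $\mathcal I$, the sum $\sum_{i\in\mathcal I}v_iu_i$ is symmetric and has variance $\|v_{\mathcal I}\|^2/12$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at least $\|v_{\mathcal I}\|/7$ with probability at least $1/16$. The blocks are independent, so with probability at least $16^{-k}\ge1/P$,
$$
\langle v,u\rangle\ge\frac17\sum_{\mathcal I}\|v_{\mathcal I}\|\ge\frac17\sqrt{\frac k{2P}}\,\|v\|_1\ge c\sqrt k\,\alpha .
$$
With this last constant $c$, put $t=c\sqrt k\,\alpha/r$. Then $\mathbb EL(Au)\ge r(t-1)/P=\varepsilon(t-1)$, and
$$
\mathbb E[L(Q)+\varepsilon b]\ge\varepsilon\big(t-1-\log t-\log r+\log(c\sqrt k)\big)\ge F+\varepsilon\big(\tfrac12\log\log P-C\big).
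$$
Since $U\ge L$, the claim follows. ∎

**Proof of Proposition 4.5(ii).** Put $a=\sqrt{2\pi e/\kappa}\le1$ and $x=\theta_0=0$. Let
$$
L(y)=\frac1{\sqrt P}\sum_i\max(-y_i,\,ay_i),
$$
with gradient noise uniform on $[-a/\sqrt P,a/\sqrt P]^P$. The assumptions hold with $G=2$ and this $\kappa$. Thus $\eta=\varepsilon/4$ and $\ell=0$.

A positive coordinate never increases, and any coordinate increases by at most $2\eta/\sqrt P$ in one step. Every coordinate of every convex combination $\theta$ of iterates is therefore at most $2\eta/\sqrt P$. Apply Lemma A.1 with
$$
\varphi(y)=\beta\Big(L(y)+\frac1{2\sqrt P}\sum_iy_i\Big)\ge\frac{\beta\|y\|_1}{2\sqrt P},\qquad\int e^{-\varphi}\le\Big(\frac{4\varepsilon}{\sqrt P}\Big)^P .
$$
For a scheme unbiased at $\theta$, this gives $\mathbb E[L(Q)+\varepsilon b]\ge-\varepsilon\log(4\varepsilon/\sqrt P)-\eta$.

For comparison, use the scalar grid with step $\Delta=\varepsilon/(a\sqrt P)$ and output its point in $[0,\Delta)^P$. This point has $L\le\varepsilon$ and squared norm at most $\varepsilon^2/a^2$. Since $M\ge\kappa$, it has $U\le2\varepsilon$. Thus $F\le\varepsilon(2-\log\Delta)$ by (4). The overhead is at least $\log(1/a)-C\ge\frac12\log\kappa-C$. ∎

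## B Key Assumptions and Limitations

**Rate and storage.** The rate in Definition 3.1 controls the actual code length of GPTQ. Fix $\theta$ and $A$, and let $s^2=\mathbb E\|Q\|^2/P$. Encode $Q$ with the law proportional to $e^{-\|y\|^2/(2s^2)}$ on its shifted grid. The normalizer in coordinate $i$ is at most $1+\sqrt{2\pi}\,s/A_{ii}$, and $\sum_iA_{ii}^2\le12\,\mathbb E\|Au\|^2\le12Ps^2$. By concavity, the expected length is at most
$$
P\big(b+\log s+\log(\sqrt{2\pi}+\sqrt{12})+\tfrac12\big)+\log2\le P(b+\log s+3)
$$
nats. The codebook and the offset are side information, both for our schemes and for their competitors.

**Training.** We analyze plain SGD, without momentum or adaptive preconditioning. The gradient noise must have a density, and $\kappa$ may be large in practice. Proposition 4.5(ii) shows that some such condition is needed, but the best coefficient of $\log\kappa$ is only located between $\frac12$ and $2$. For nonconvex losses the comparison is local, at a scale set by the window and hence by $\rho$.

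**Quantization.** Scheme (i) of Theorem 4.1 is not claimed to be efficient. Scheme (ii) is ordinary sequential rounding, but it uses a full-model smoothed Hessian and one step per coordinate. We do not analyze layerwise approximations of this Hessian. Theorem 4.4 is a worst-case result for unbiased schemes and does not apply to methods that fine-tune the checkpoint.

**Constants.** The absolute constants are not optimized and may exceed the bit-widths used in practice. Our results describe how the overhead scales, and we report no experiments.
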